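# Predictive Control Below the Truncation Error: Minimax Regret of Non-Stationary MDP with Look-ahead Information

Claude

*Autonomous unpublished manuscript*

## Abstract

When a non-stationary Markov decision process (MDP) forgets its state at a geometric rate $\gamma$, planning over an exact forecast of the next $k$ steps gives dynamic regret $O(T\gamma^k)$, because truncating the future can cost $\gamma^k$ per decision. We ask whether this cost must be paid at every decision, and find that the answer depends on the number of states $n$. We give an algorithm with regret $O(T\gamma^k k^{-1/(n-1)}\log k)$, and uniformly ergodic MDPs on which every algorithm has regret $\Omega(T\gamma^k k^{-1/(n-1)})$. For two states, the logarithm is necessary. Standard predictive control is therefore suboptimal by a factor polynomial in $k$. Our algorithm infers terminal values from near-ties between actions inside the forecast. The lower bound makes the Bellman recursion execute a checkpointing scheme from automatic differentiation.

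## 1 Introduction

Controllers of time-varying systems often have forecasts. A charging station knows upcoming prices, and a dispatcher knows upcoming traffic. The usual way to use a forecast is to optimize over it, take the first action, and repeat. Zhang, Nakahira and Qu (2025) analyze this rule for finite non-stationary MDPs under the name Model Predictive Dynamic Programming (MPDP). With an exact $k$-step forecast and forgetting rate $\gamma$ per step, their regret bound has order $T\gamma^k$.

This bound is a sum of $T$ truncation errors, and a single term cannot be improved: a reward just beyond the forecast can reverse a close decision. To force that loss repeatedly, however, the environment needs many close decisions pending at once, each settled by a different future event. All these events act through one value function, which has only $n-1$ degrees of freedom. This leads to our question: *how often can an MDP with $n$ states force the learner to pay the truncation error?*

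**Contribution:** We show that the answer is a fraction $k^{-1/(n-1)}$ of the time, up to a logarithm. We propose Tie-Anchored MPDP (TA-MPDP), which runs in polynomial time and has regret $O(T\gamma^k k^{-1/(n-1)}\log k)$ for fixed state space, action space and mixing constants. The guarantee holds under the assumption of Zhang et al., and also under uniform geometric ergodicity. For every $n\ge2$ and every $\gamma$, we prove a lower bound that matches it up to the factor $\log k$. For $n=2$, we determine the exact order $\Theta(T\gamma^k\log k/k)$.

The main idea is that an upcoming close decision carries information. If it is going to stay close, it gives an accurate linear equation for the unknown value function. Guessing that it will stay close fails only around the time it is settled. At most $n-1$ such equations are independent, so a short stretch of close decisions determines a much longer one.

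### 1.1 Related Works

**Look-ahead in non-stationary MDPs.** The closest work is Zhang et al. (2025). Earlier, Alden and Smith (1992) showed that a Doeblin coefficient acts like a discount factor in rolling-horizon error bounds. Musavi and Ornik (2026) extend the analysis of Zhang et al. to intermittent updates, and their bound also charges the truncation error at every step. Lee (2026) bounds the convergence of value iteration by a joint spectral radius. That refines the base of the exponential, whereas we study the factor multiplying it. We know of no earlier result determining this factor.

**Model predictive control.** In linear-quadratic control, Yu et al. (2020) bound the regret of predictive control by $O(\|F^k\|^2T+1)$, where $F$ is the closed-loop matrix. They also give systems on which every algorithm has regret $\Omega(\|F^k\|^2(T-k))$. Our results show that this optimality does not carry over to finite MDPs.

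**Borrowed techniques.** Testing actions against value error bounds goes back to MacQueen (1967). We combine planners by Fixed Share (Herbster and Warmuth, 1998), written as a prior on sequences (Vovk, 1999). The general lower bound uses stacks encoded in real numbers (Siegelmann and Sontag, 1995) and recursive checkpointing (Griewank, 1992). The two-state lower bound is a mistake tree in the style of Littlestone (1988).

## 2 Problem Formulation

An MDP has $n\ge2$ states, $A\ge2$ actions, and times $t=0,\dots,T-1$. We write $d=n-1$. Its rewards $r_t(s,a)\in[0,1]$ and transition rows $P_t(s,a)$ are fixed in advance. At time $t$, the learner knows its own history and $(P_\tau,r_\tau)$ for all $\tau\le t+k$. It may randomize. Define

$$L_tv(s)=\max_a\{r_t(s,a)+P_t(s,a)v\},\qquad V_T^*=0,\qquad V_t^*=L_tV_{t+1}^*.$$

A maximizing action is *greedy* for $v$. The dynamic regret is

$$\mathcal R(\mathrm{ALG})=V_0^*(s_0)-\mathbb E\sum_{t<T}r_t(s_t,a_t).$$

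The values computed from the forecast at time $t$ are $\hat V_{\tau|t}=L_\tau\cdots L_{\min(t+k,T-1)}0$. MPDP acts greedily for $\hat V_{t+1|t}$.

**Example 1 (MPDP pays at every step).** Consider a machine that is off (state 0) or on (state 1), with $s_0=0$. When on, it pays 1 and stays on with probability $\gamma$. When it is off, the learner can wait, which pays $c=\gamma-(1-\gamma)\gamma^{k+1}$ and leaves it off. The learner can also attempt a start, which pays 0 and succeeds with probability $\gamma$.

Let $x_j$ be the value of state 1 minus that of state 0 with $j$ steps left. Then $x_0=0$ and $x_{j+1}\le1-c+\gamma x_j$. For $j\le k$, this gives

$$\gamma x_j\le\gamma(1+\gamma^{k+1})(1-\gamma^k)<c.$$

So MPDP always waits and earns $Tc$. Always attempting a start earns $(T-1)\gamma$. Hence $\mathcal R(\mathrm{MPDP})\ge(1-\gamma)\gamma^{k+1}T-\gamma$.

## 3 Preliminary

### 3.1 Span Semi-norm and Forgetting

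Let $\operatorname{sp}(v)=\max_sv(s)-\min_sv(s)$. Probability rows satisfy $|(p-p')v|\le\|p-p'\|_{\rm TV}\operatorname{sp}(v)$, where $\|p-p'\|_{\rm TV}=\frac12\|p-p'\|_1\le1$.

**Assumption 1.** There are known constants $C\ge1$ and $\gamma\in(0,1)$, and a deterministic policy $\pi^*$ with each $\pi_t^*$ greedy for $V_{t+1}^*$, such that the following hold for all $0\le t\le m\le T$.

(a) The transition matrices $P_\tau^*$ of $\pi^*$ satisfy, for every $v$,
$$\operatorname{sp}(P_t^*\cdots P_{m-1}^*v)\le C\gamma^{m-t}\operatorname{sp}(v).$$

(b) For all vectors $v_t,\dots,v_m$,
$$\operatorname{sp}(v_t-V_t^*)\le C\gamma^{m-t}\operatorname{sp}(v_m-V_m^*)+C\sum_{\tau=t}^{m-1}\gamma^{\tau-t}\operatorname{sp}(v_\tau-L_\tau v_{\tau+1}).$$

Part (b) says that dynamic programming forgets errors at rate $\gamma$. We call an MDP *$(C,\gamma)$-uniformly ergodic* if (a) holds for every deterministic Markov policy.

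**Proposition 3.1.**

(i) A $(C,\gamma)$-uniformly ergodic MDP satisfies Assumption 1.

(ii) Suppose that, over every window of $J$ transitions, the state distributions reached under $\pi^*$ and under any Markov policy, from any two starting states, are within total variation distance $\gamma^J$. Then Assumption 1 holds with $C=\gamma^{1-J}$.

Condition (ii) is the overlap assumption of Zhang et al., with $J$ counting the transitions in a window and their coefficient written as $\gamma^J$. Example 1 satisfies it with $J=1$. The proof is in Appendix A.

### 3.2 Action Gaps

Define $g_t[v](s,a)=L_tv(s)-r_t(s,a)-P_t(s,a)v$. The true gap is $g_t=g_t[V_{t+1}^*]$, and the estimated gap is $\hat g_{\tau|t}=g_\tau[\hat V_{\tau+1|t}]$. Telescoping gives

$$\mathcal R(\mathrm{ALG})=\mathbb E\sum_{t<T}g_t(s_t,a_t).\tag{1}$$

The function $v\mapsto g_t[v](s,a)$ is a maximum of affine functions whose slopes are differences of probability rows. Therefore

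$$|g_t[v](s,a)-g_t(s,a)|\le\operatorname{sp}(v-V_{t+1}^*).\tag{2}$$

Put $\rho_{\tau|t}=\frac{C}{1-\gamma}\gamma^{t+k-\tau}$. For every $\tau\le\min(t+k,T-1)$, including past times,

$$\operatorname{sp}(\hat V_{\tau+1|t}-V_{\tau+1}^*)\le\rho_{\tau|t},\qquad|\hat g_{\tau|t}-g_\tau|\le\rho_{\tau|t}.\tag{3}$$

To see this, apply Assumption 1(b) with $m=T$ to $\hat V_{\cdot|t}$, extended by zero. The residuals vanish through time $t+k$ and have span at most 1 afterwards. Then use (2).

## 4 Main Results

### 4.1 Algorithm Design

Divide time into blocks $B=\{t_0,\dots,t_1-1\}$ of length $k$, the last possibly shorter. A *planner* for $B$ is a pair $e=(m,\ell)$ with $t_0\le m-\ell<m\le t_1$. Its *window* is $W_e=\{m-\ell,\dots,m-1\}$. There are at most $k^2$ planners.

At time $t\in B$, planner $e$ proposes a decision rule $\pi_t^e$. If $t>m-\ell$, it proposes the MPDP rule. Otherwise it guesses that the near-ties in its window are exact. It solves the following linear program in $\zeta$ and the vectors $x_{m-\ell},\dots,x_m$:

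$$\begin{aligned}\min\quad&\zeta\\
\text{s.t.}\quad&\operatorname{sp}(x_m-\hat V_{m|t})\le\rho_{m-1|t},\\
&|x_\tau(s)-r_\tau(s,a)-P_\tau(s,a)x_{\tau+1}|\le\zeta\rho_{\tau|t}\\
&\qquad\text{whenever }\tau\in W_e\text{ and }\hat g_{\tau|t}(s,a)\le2\rho_{\tau|t}.\end{aligned}\tag{4}$$

The program is feasible, with $x=\hat V_{\cdot|t}$ and $\zeta=2$. The planner sets $v_m=x_m$, computes $v_\tau=L_\tau v_{\tau+1}$ backwards, and proposes a rule greedy for $v_{t+1}$. All choices among optimizers are deterministic.

By (3) and Assumption 1(b),

$$\operatorname{sp}(x_m-V_m^*)\le2\rho_{m-1|t},\qquad\operatorname{sp}(v_{\tau+1}-V_{\tau+1}^*)\le2C\rho_{\tau|t}\quad(t\le\tau<m).\tag{5}$$

Let $U=2C\rho_{t|t}=2C^2\gamma^k/(1-\gamma)$. Define the loss of a planner and its estimate by

$$\lambda_\tau(e)=\frac1U\max_sg_\tau(s,\pi_\tau^e(s)),\qquad\hat\lambda_{\tau|t}(e)=\frac1U\max_s\hat g_{\tau|t}(s,\pi_\tau^e(s)).$$

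By (2), (3) and (5), $\lambda_\tau(e)\in[0,1]$.

Let $\mu$ be the following prior on planner sequences $\sigma=(\sigma_t)_{t\in B}$. The first planner is uniform. At each later step, the planner is redrawn uniformly with probability $1/k$ and kept otherwise.

> **Algorithm 1: Tie-Anchored MPDP.** For each block $B$ and each $t\in B$:
>
> 1. Receive the forecast and compute $\pi_t^e$ for every planner $e$.
> 2. Draw $\sigma$ with probability proportional to $\mu(\sigma)\exp\big(-(1-\gamma)\sum_{\tau=t_0}^{t-1}\hat\lambda_{\tau|t}(\sigma_\tau)\big)$.
> 3. Take the action $a_t=\pi_t^{\sigma_t}(s_t)$.

Only the marginal of $\sigma_t$ is needed, and a forward recursion computes it because $\mu$ is Markov. Each step therefore requires at most $k^2$ linear programs of polynomial size and polynomially many arithmetic operations.

### 4.2 Regret Guarantee

**Theorem 4.1.** There is an absolute constant $c_0$ such that, under Assumption 1 and for $2\le k\le T$,

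$$\mathcal R(\text{TA-MPDP})\le c_0\,\frac{n^2AC^2}{(1-\gamma)^2}\cdot\frac{T\gamma^k\log(Ck)}{k^{1/(n-1)}}.$$

The exponent of $k$ cannot be improved for any number of states.

**Theorem 4.2.** Let $G$ be the least integer with $\gamma^G\le1/2$. If $k\ge nG$ and $T\ge5k$, then for every algorithm there is a $(4,\gamma)$-uniformly ergodic MDP with $n$ states and two actions on which

$$\mathcal R(\mathrm{ALG})\ge\frac{\gamma}{480\,nG}\cdot\frac{T\gamma^k}{k^{1/(n-1)}}.$$

The logarithm cannot be removed in general.

**Theorem 4.3.** If $k\ge3$ and $T\ge3k$, then for every algorithm there is an MDP with two states and two actions, satisfying Assumption 1 with $C=1$, on which

$$\mathcal R(\mathrm{ALG})\ge\frac{1-\gamma}{48}\cdot\frac{T\gamma^k\lfloor\log_2(k+1)\rfloor}{k}.$$

Both lower bounds extend to larger $A$ by duplicating an action.

**Corollary 4.4.** Fix $n,A,\gamma$ and $C\ge4$. For all large $k$ and all $T\ge5k$, the minimax regret under Assumption 1 is

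$$\Omega\big(T\gamma^kk^{-1/(n-1)}\big)\quad\text{and}\quad O\big(T\gamma^kk^{-1/(n-1)}\log k\big).$$

For $n=2$ and any $C\ge1$, it is $\Theta(T\gamma^k\log k/k)$.

By Example 1, the long-run regret per step of MPDP exceeds the minimax value by a factor $\Omega(k^{1/(n-1)}/\log k)$. This gain concerns long forecasts on a fixed state space. Theorem 4.2 shows that with about $\log_2k$ states, no algorithm can improve on $T\gamma^k$ by more than a factor $O(\log k)$.

## 5 Proof Outline

We prove Theorem 4.1 in three steps. The lemmas are proved in Appendix B, and Appendix C completes the argument. Set

$$\epsilon=\frac{\gamma}{2Ck^2},\qquad\delta=\frac{\gamma\epsilon}{8k}\Big(\frac\epsilon4\Big)^d,\qquad h=1+\frac{\log(4C/\delta)}{\log(1/\gamma)}=O\Big(\frac{n\log(Ck)}{1-\gamma}\Big).$$

**Step 1: Near-ties as linear equations.** Fix a block and $m\in\{t_0+1,\dots,t_1\}$. For a triple $\omega=(\tau,s,a)$ with $t_0\le\tau<m$, define

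$$\Delta_\omega=P_\tau(s,a)-P_\tau(s,\pi_\tau^*(s)),\qquad b_\omega=\frac{\Delta_\omega P_{\tau+1}^*\cdots P_{m-1}^*}{C\gamma^{m-1-\tau}}.$$

These rows sum to zero, so they lie in a space of dimension $d$. We give it the norm $\|b\|=\sup\{|bw|:\operatorname{sp}(w)\le1\}$. Assumption 1(a) gives $\|b_\omega\|\le1$. The *near-ties* at time $t$ are

$$N_t=\{(\tau,s,a):t\le\tau<m,\ g_\tau(s,a)\le4C\rho_{\tau|t}\}.$$

This set grows as $t$ decreases.

For a planner $e=(m,\ell)$ and a time $t_0\le t\le m-\ell$, let $w=(x_m-V_m^*)/(2\rho_{m-1|t})$ be its normalized terminal error. By (5), $\operatorname{sp}(w)\le1$. Only the components of $w$ seen by near-ties matter.

**Lemma 5.1.** If $|b_\omega w|\le\epsilon$ for all $\omega\in N_t$, then $\lambda_t(e)\le1/k$.

The linear program usually controls the components belonging to its own window.

**Lemma 5.2.** For all but at most $nAh\ell$ times $t\in[t_0,m-\ell]$, every $\omega=(\tau,s,a)\in N_t$ with $\tau\in W_e$ satisfies $|b_\omega w|\le2k\delta/\gamma$.

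**Step 2: A short window controls a long interval.** Call a time $t$ *harmless* if $\|\Delta_\omega\|\le C\epsilon/2$ for every $\omega=(t,s,a)$ with $g_t(s,a)\le4C\rho_{t|t}$.

Moving backwards from $m$, the near-ties can acquire a new direction at most $d$ times. There must therefore be a stretch over which the distance to $m$ grows by a factor $k^{1/d}$ and no new direction appears.

**Lemma 5.3.** At a harmless time, every planner has loss at most $1/k$. If $m-1\in B$ is not harmless, there are a planner $e=(m,\ell)$ and an integer $H$ with

$$\tfrac12k^{1/d}\ell\le H\le k,$$

such that $\lambda_t(e)\le1/k$ for all but at most $(1+nAh)\ell$ times in $B\cap[m-H,m)$.

**Step 3: Bounding regret.** Covering a block by these intervals gives a planner sequence with $O(k^{1-1/d})$ switches and total loss $O(nAh\,k^{1-1/d})$. The algorithm tracks this sequence. It sees only estimated losses, but their errors are summable by (3).

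The lower bounds are proved in Appendices D and E. For Theorem 4.2, random rewards push signs onto a stack stored in the value function. Dynamic programming runs backwards in time, so the decisions must read these signs in first-in, first-out order. With $d$ coordinates as checkpoints, order $k^{1-1/d}$ signs can be read in this order within $k$ steps.

## 6 Conclusion

We have shown that an MDP with $n$ states can force the truncation error on only about a $k^{-1/(n-1)}$ fraction of the steps, and that this exponent is sharp. Three questions remain open. For $n\ge3$, the bounds differ by a factor $\log k$. Our lower-bound instances do not satisfy the overlap condition of Proposition 3.1(ii) with the same $\gamma$, so that smaller class may permit a larger gain. Finally, we have treated only exact forecasts.

## A Proof of Proposition 3.1

Write $z_\tau=v_\tau-V_\tau^*$ and $f_\tau=v_\tau-L_\tau v_{\tau+1}$. If the rule $\pi_\tau$ is greedy for a vector $v$, then entrywise

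$$P_\tau^*(v-V_{\tau+1}^*)\le L_\tau v-V_\tau^*\le P_\tau^{\pi}(v-V_{\tau+1}^*).\tag{6}$$

(i) By (6), $z_\tau=M_\tau z_{\tau+1}+f_\tau$, where $M_\tau$ is the transition matrix of a randomized decision rule. A product of such matrices is a convex combination of products for deterministic policies, so it obeys the same span bound. Unrolling the recursion gives (b). Part (a) is immediate.

(ii) Iterate (6) over $J$ steps. Comparing the upper bound at one state with the lower bound at another gives

$$\operatorname{sp}(L_t\cdots L_{t+J-1}v-V_t^*)\le\gamma^J\operatorname{sp}(v-V_{t+J}^*).$$

Each Bellman operator is monotone and commutes with adding constants, so it is nonexpansive in span. Hence

$$\operatorname{sp}(z_t)\le\gamma^J\operatorname{sp}(z_{t+J})+\sum_{\tau=t}^{t+J-1}\operatorname{sp}(f_\tau).$$

For a shorter window, the same inequality holds with factor 1. Iterating and using $\gamma^{J\lfloor j/J\rfloor}\le\gamma^{1-J}\gamma^j$ gives (b). Applying the overlap condition to two copies of $\pi^*$ gives (a) in the same way. ∎

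## B Proofs of the lemmas

In the first two proofs, we abbreviate $\rho_{\tau|t}$ to $\rho_\tau$ and put $y_\tau=P_\tau^*\cdots P_{m-1}^*(x_m-V_m^*)$. By (5), Assumption 1(a) and the definitions,

$$\operatorname{sp}(y_{\tau+1})\le2C\rho_\tau,\qquad\Delta_\omega y_{\tau+1}=2C\rho_\tau\,b_\omega w\quad\text{for }\omega=(\tau,s,a).\tag{7}$$

**Proof of Lemma 5.1.** Let $u_\tau=v_\tau-y_\tau$. Then $u_m=V_m^*$, and (5) and (7) give $\operatorname{sp}(u_{\tau+1}-V_{\tau+1}^*)\le4C\rho_\tau$. Moreover,

$$u_\tau(s)=\max_a\{r_\tau(s,a)+P_\tau(s,a)u_{\tau+1}+\Delta_{(\tau,s,a)}y_{\tau+1}\},$$

and the maximizers are exactly the actions greedy for $v_{\tau+1}$.

By (2), an action greedy for either $v_{\tau+1}$ or $u_{\tau+1}$ gives a triple in $N_t$. For such an action, the last term in the maximum has absolute value at most $2C\epsilon\rho_\tau$. Comparing the two maximizers yields

$$\|u_\tau-L_\tau u_{\tau+1}\|_\infty\le2C\epsilon\rho_\tau,\qquad g_t[u_{t+1}](s,\pi_t^e(s))\le4C\epsilon\rho_t.$$

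Assumption 1(b) now gives

$$\operatorname{sp}(u_{t+1}-V_{t+1}^*)\le C\sum_{\tau=t+1}^{m-1}\gamma^{\tau-t-1}\,4C\epsilon\rho_\tau\le\frac{4C^2\epsilon(k-1)\rho_t}{\gamma}.$$

By (2), $g_t(s,\pi_t^e(s))\le4C^2\epsilon k\rho_t/\gamma=U/k$ for every $s$. ∎

**Proof of Lemma 5.2.** Discard every time $t$ at which some triple with $\tau\in W_e$ satisfies

$$\delta<g_\tau(s,a)/\rho_{\tau|t}\le4C.$$

This ratio is multiplied by $1/\gamma$ when $t$ increases by one. Each of the $nA\ell$ triples therefore discards at most $h$ times.

Fix a remaining time. By (3), each triple constrained in (4) has true gap at most $3\rho_\tau$, and hence at most $\delta\rho_\tau$. Together with (3), this shows that $x=V^*$, $\zeta=\delta$ is feasible. So the optimum has $\zeta\le\delta$.

Conversely, each $\omega\in N_t$ with $\tau\in W_e$ has true gap at most $\delta\rho_\tau\le\rho_\tau$. By (3), it is constrained in (4). This includes the actions of $\pi^*$.

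Put $z_\tau=x_\tau-V_\tau^*$. For such an $\omega=(\tau,s,a)$, the constraints give

$$\|z_\tau-P_\tau^*z_{\tau+1}\|_\infty\le\delta\rho_\tau,\qquad|z_\tau(s)-P_\tau(s,a)z_{\tau+1}|\le2\delta\rho_\tau.$$

Hence $|\Delta_\omega z_{\tau+1}|\le3\delta\rho_\tau$. The first inequality holds throughout $W_e$, and $z_m=y_m$. Unrolling it with Assumption 1(a) gives

$$\operatorname{sp}(z_{\tau+1}-y_{\tau+1})\le\sum_{i=\tau+1}^{m-1}C\gamma^{i-\tau-1}\,2\delta\rho_i\le\frac{2C(k-1)\delta\rho_\tau}{\gamma}.$$

By (7), $|b_\omega w|\le3\delta/(2C)+(k-1)\delta/\gamma\le2k\delta/\gamma$. ∎

**Proof of Lemma 5.3.** Any action $a$ proposed at $(t,s)$ is greedy for some $v$ with $\operatorname{sp}(v-V_{t+1}^*)\le U$. In particular, $g_t(s,a)\le U\le4C\rho_{t|t}$. If $t$ is harmless, greediness gives

$$g_t(s,a)\le\Delta_{(t,s,a)}(v-V_{t+1}^*)\le UC\epsilon/2\le U/k.$$

For the second claim, build a list of rows by scanning $t=m-1,m-2,\dots,t_0$. At each $t$, as long as some $\omega\in N_t$ has $b_\omega$ at distance greater than $\epsilon/2$ from the linear span of the list, append that row.

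The resulting rows $b_1,\dots,b_p$ are linearly independent, so $p\le d$. Let $b_i$ be appended at time $m-\ell_i$. Since $m-1$ is not harmless, $p\ge1$ and $\ell_1=1$.

Set $\ell_{p+1}=k+1$. The $p$ ratios $\ell_{j+1}/\ell_j$ have product greater than $k$, so some $j\le p$ satisfies $\ell_{j+1}>k^{1/d}\ell_j$. Take

$$\ell=\ell_j,\qquad H=\ell_{j+1}-1,\qquad e=(m,\ell).$$

Since $2\le\ell_{j+1}\le k+1$, the required bounds on $H$ hold.

Consider $t\in B$ with $m-H\le t\le m-\ell$ that is not an exception in Lemma 5.2. After $t$ is scanned, the list is exactly $b_1,\dots,b_j$. These rows come from triples in $N_{m-\ell}\subseteq N_t$, whose times lie in $W_e$. Hence $|b_iw|\le2k\delta/\gamma$ for $i\le j$.

For any $\omega\in N_t$, there is $f=\sum_{i\le j}\alpha_ib_i$ with $\|b_\omega-f\|\le\epsilon/2$. In particular, $\|f\|\le2$. Let $f_i$ be the sum of the first $i$ terms. The rule for appending rows implies

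$$|\alpha_i|\le(2/\epsilon)\|f_i\|,\qquad\|f_{i-1}\|\le(1+2/\epsilon)\|f_i\|.$$

Therefore $\sum_i|\alpha_i|\le2(1+2/\epsilon)^j\le2(4/\epsilon)^d$, and

$$|b_\omega w|\le\frac\epsilon2+2\Big(\frac4\epsilon\Big)^d\frac{2k\delta}\gamma=\epsilon.$$

Lemma 5.1 gives $\lambda_t(e)\le1/k$. We have omitted only the at most $nAh\ell$ exceptions and the $\ell-1$ times after $m-\ell$. ∎

## C Proof of Theorem 4.1

Fix a block and put $M=4k^{1-1/d}$.

**A good planner sequence.** Let $m-1$ be the latest time in the block that is neither harmless nor already covered. Cover the interval $[m-H,m)$ supplied by Lemma 5.3, and repeat until no such time remains.

These intervals are disjoint and lie in $[t_0-k,t_1)$, so their lengths sum to at most $2k$. Their window lengths $\ell$ therefore sum to at most $M$. In particular, there are at most $M$ intervals.

Let $\sigma^*$ use each interval's planner on that interval. Extend it to the uncovered times, which are harmless, without adding constant pieces. If there are no intervals, use any one planner. Then $\sigma^*$ has at most $M$ constant pieces, and

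$$\sum_{t\in B}\lambda_t(\sigma_t^*)\le1+(1+nAh)M,\qquad\mu(\sigma^*)\ge(1-1/k)^{k-1}k^{-3M}\ge\tfrac13k^{-3M}.\tag{8}$$

**Tracking the sequence.** Let $\eta=1-\gamma$. Let $p_t$ be the distribution in Algorithm 1 with true losses in place of estimates, and let $Z_t$ be its normalizing constant. Since $\exp(-x)\le1-x/2$ on $[0,1]$,

$$Z_{t+1}\le Z_t\exp\big(-\tfrac\eta2\,\mathbb E_{p_t}\lambda_t(\sigma_t)\big).$$

Now $Z_{t_0}=1$, and $Z_{t_1}$ is at least the weight of $\sigma^*$. Thus

$$\sum_{t\in B}\mathbb E_{p_t}\lambda_t(\sigma_t)\le2\sum_{t\in B}\lambda_t(\sigma_t^*)+\frac2\eta\log\frac1{\mu(\sigma^*)}.\tag{9}$$

By (3), replacing true losses by estimates changes the exponent of any sequence by at most

$$\eta\sum_{\tau<t}\frac{\rho_{\tau|t}}U=\frac\eta{2C}\sum_{\tau<t}\gamma^{t-\tau}\le\frac12.$$

The algorithm's distribution is therefore at most $3p_t$ pointwise. By (1), (8) and (9), the block contributes regret

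$$O\Big(UM\Big(nAh+\frac{\log k}{1-\gamma}\Big)\Big)=O\Big(\frac{n^2AC^2}{(1-\gamma)^2}\,\gamma^kk^{1-1/d}\log(Ck)\Big).$$

There are at most $2T/k$ blocks. ∎

## D Proof of Theorem 4.2

We construct a random MDP on the states $0,1,\dots,d$ and bound the expected regret of an arbitrary algorithm. Put $\beta=\gamma^G\in(\gamma/2,1/2]$ and $K=\lfloor k/G\rfloor+1$. Then

$$GK>k,\qquad K\ge n,\qquad\beta^K\ge\gamma^{k+1}/2.$$

Times divisible by $G$ are *active*. At other times the state is unchanged and the reward is zero. Group the active times into periods, indexed within each period by $\tau=0,\dots,2K$.

**Two instructions.** An active step selects a state $i\ge1$. Let $\mathbf 1_s$ denote the point mass at $s$, and put $\nu=(\mathbf 1_0+\mathbf 1_i)/2$. Every state $s\ne i$ has reward $1/2$ and transition row $\nu+\beta(\mathbf 1_s-\mathbf 1_0)$ under both actions. State $i$ follows one of two instructions, where $|c|\le\beta^\tau/2$:

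- $\mathrm{Set}(i,j,c)$: both actions have reward $1/2+c\beta^{-\tau}$ and row $\nu+\beta(\mathbf 1_j-\mathbf 1_0)$.
- $\mathrm{Fold}(i,c)$: the two actions have reward $1/2-c\beta^{-\tau}$ and rows $\nu\pm\beta(\mathbf 1_i-\mathbf 1_0)$.

All rewards lie in $[0,1]$, and all rows are probability vectors because $\beta\le1/2$. Active steps not specified below, including those in an incomplete final period, use $\mathrm{Set}(1,1,0)$.

Under any deterministic rule, an active transition matrix contracts the semi-norm $\max_s|v(s)-v(0)|$ by the factor $\beta$. Any $j$ consecutive steps therefore multiply the span by at most $2\beta^{\lfloor j/G\rfloor}\le2\gamma^{j-G+1}\le4\gamma^j$. So the MDP is $(4,\gamma)$-uniformly ergodic.

Let $X_\tau(s)=\beta^\tau(V^*(s)-V^*(0))$, with $V^*$ evaluated at active step $\tau$. We call $X(1),\dots,X(d)$ the *registers*. Moving backwards through an instruction changes only register $i$:

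$$\mathrm{Set}:\ X_\tau(i)=X_{\tau+1}(j)+c,\qquad\mathrm{Fold}:\ X_\tau(i)=|X_{\tau+1}(i)|-c.$$

At a fold, the optimal action in state $i$ is the sign of $X_{\tau+1}(i)$. The other action has gap $2\beta^{-\tau}|X_{\tau+1}(i)|$.

**A stack of signs.** Let $q=\lceil K^{1/d}\rceil$ and $N=\max\{1,\lfloor K/(nq)\rfloor\}$. Then

$$\frac{K^{1-1/d}}{4n}\le N\le q^{d-1}.$$

In each period, draw fresh independent uniform signs $\xi_1,\dots,\xi_N$, and set $\xi_{N+1}=1$. Below we choose deterministic amplitudes with $0<\alpha_j\le\alpha_{j+1}/4$. For $Y_j=\sum_{l\le j}\xi_l\alpha_l$, we then have

$$\operatorname{sign}Y_j=\xi_j,\qquad|Y_j|\ge\tfrac23\alpha_j,\qquad|Y_j|-\alpha_j=\xi_jY_{j-1}.$$

Say that a register *holds level $j$* if it equals $\xi_{j+1}Y_j$. We use three moves, executed backwards in time:

- A *copy* is $\mathrm{Set}(i+1,i,0)$.
- A *pop* applies $\mathrm{Fold}(i,\alpha_j)$ to a register holding level $j$, leaving level $j-1$.
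- A *query* is a pop of register $d$, followed by $\mathrm{Set}(d,d,0)$.

None of these instructions depends on the signs.

**Reading the stack from the bottom.** We define a procedure $\mathrm{Rev}(i,I)$ for an interval $I$ of at most $q^{d-i}$ levels. It starts with register $i$ holding level $\max I$.

If $i=d$, query the single level. Otherwise, split $I$ into at most $q$ intervals of size at most $q^{d-i-1}$. For each such interval $I'$, in increasing order, copy register $i$ to register $i+1$, pop the copy down to level $\max I'$, and call $\mathrm{Rev}(i+1,I')$.

A call with $i<d$ leaves registers $1,\dots,i$ unchanged. Outside its subcalls, it uses at most $q|I|$ instructions. Thus $\mathrm{Rev}(1,\{1,\dots,N\})$ queries levels $1,\dots,N$ in that order, using at most $(d-1)qN+2N\le nqN$ instructions. If $N=1$, it uses exactly $n$. In either case it uses at most $K$.

Place this program on steps $K-1,K-2,\dots$. Let $\tau_j$ be the step of the fold that queries level $j$. Then $\tau_j\ge\tau_{j+1}+2$, so the amplitudes $\alpha_j=\beta^{\tau_j+K}/2$ have the required separation.

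Use $\mathrm{Set}(1,0,0)$ at step $2K$, and $\mathrm{Set}(1,1,\xi_j\alpha_j)$ at step $\tau_j+K$. All instructions satisfy $|c|\le\beta^\tau/2$. Register 1 holds level $N$ when the program starts.

**Regret.** Consider the query at step $\tau_j$. The preceding active step in real time is $\mathrm{Set}(d,d,0)$, whose rows all put mass at least $1/2$ on state $d$. So the learner is in state $d$ with probability at least $1/2$.

The correct action there is $\xi_j\xi_{j+1}$. The other action has gap at least $\frac43\beta^{-\tau_j}\alpha_j=\frac23\beta^K$. The sign $\xi_j$ appears in the MDP only $GK>k$ steps later. It is therefore independent of the learner's state, its action and $\xi_{j+1}$, jointly. The expected gap at the query is at least $\beta^K/6\ge\gamma^{k+1}/12$.

A period lasts $G(2K+1)\le5k$ steps, so there are at least $T/(10k)$ complete periods. Each has $N\ge k^{1-1/d}/(4nG)$ queries. By (1), the expected regret is at least the claimed bound, and so is the regret on some realization. ∎

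## E Proof of Theorem 4.3

The states and actions are both $\{0,1\}$. Use periods with local times $0,\dots,2k+2$. The last step of each period, and every step after the last complete period, gives zero reward and moves to state 0. At all other times, with $\kappa=1-\gamma$, let

$$P_t(1\mid s,a)=\gamma s+\kappa a,\qquad r_t(s,a)=\tfrac12+\theta_ts-\kappa c_ta.$$

The action contributes the same term in both states. Hence

$$L_tv(1)-L_tv(0)=\theta_t+\gamma\,(v(1)-v(0)).$$

Every Bellman operator thus contracts the span by $\gamma$, which gives Assumption 1(b) with $C=1$. An optimal policy that uses the same action in both states gives part (a). Writing $x_t=V_t^*(1)-V_t^*(0)$, the advantage of action 1 over action 0 is $\kappa(x_{t+1}-c_t)$.

Let $H=\lfloor\log_2(k+1)\rfloor$. Number the nodes of a complete binary tree $1,\dots,2^H-1$, with $2j$ and $2j+1$ the children of $j$. In each period, draw fresh independent uniform signs $\xi_0,\dots,\xi_{H-1}$. They select the path $j_0=1$, $j_{i+1}=2j_i+(1+\xi_i)/2$.

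Set $\theta_{j_i+k+1}=\xi_i/4$ for $i<H$, and set all other $\theta_t$ to zero. For a node $j$ of depth $i$, let $(j'_l,\xi'_l)_{l<i}$ be the ancestors and signs leading to it, and define

$$c_j=\tfrac14\sum_{l<i}\xi'_l\gamma^{k+j'_l-j}.$$

Set all other $c_t$ to zero. These thresholds are deterministic. The exponents in the sum are distinct nonnegative integers, so $\kappa|c_j|\le1/4$ and all rewards lie in $[0,1]$.

At time $j_i$, the advantage of action 1 is

$$Z=\frac{\kappa\gamma^k}4\Big(\xi_i+\sum_{l>i}\xi_l\gamma^{j_l-j_i}\Big).$$

Each $j_l$ is determined by $\xi_0,\dots,\xi_{l-1}$, so $\mathbb E[Z\mid\xi_0,\dots,\xi_i]=\kappa\gamma^k\xi_i/4$.

The forecast at time $j_i$ does not depend on $(\xi_l)_{l\ge i}$. The learner's action $a$ at that time therefore satisfies $\mathbb E[aZ]=0$. Its gap is $Z^+-aZ$, whose expectation is at least $\kappa\gamma^k/8$ by Jensen's inequality.

Each period contains $H$ distinct such times, and there are at least $T/(6k)$ complete periods. Summing by (1) proves the theorem. ∎
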